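\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\risk}{\mathcal{R}}

\begin{document}

\title{One prior for every future design: Bayesian predictive densities
for linear regression under $\alpha$-divergence loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study predictive density estimation in the normal linear model with unknown
variance under $\alpha$-divergence loss. Known improvements by shrinkage priors
either restrict the future design matrix or let the prior depend on it. We show
that neither is necessary. For any number of predictors, any positive number of
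residual degrees of freedom and any $\alpha_0<1$, a single prior strictly
improves on the best invariant predictive density for every future sample size,
every future design matrix and every $\alpha\in[-1,\alpha_0]$. Its posterior also
has a higher expected logarithmic score than the Student posterior for every
linear function of the coefficients. No such prior exists if the variance is
known or if $\alpha_0=1$. Finally, we answer a question of Maruyama and
Strawderman in the negative: for each $\alpha\in(-1,1)$, there are replicated
designs for which the harmonic prior fails to improve on the best invariant
predictive density.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider the normal linear regression model
\begin{equation}\label{observation}
y\sim N_n(X\beta,\sigma^2I_n),
\end{equation}
where $X$ is an $n\times k$ matrix of rank $k$, $n>k\geq1$, and
$\psi=\{\beta,\sigma^2\}$ is unknown. From $y$ we wish to estimate the density
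$p(\tilde y|\psi)$ of an independent future vector
\begin{equation}\label{future}
\tilde y\sim N_m(\tilde X\beta,\sigma^2I_m).
\end{equation}
No restriction is placed on $m\geq1$ or on the $m\times k$ matrix $\tilde X$.

A predictive density $\hat p(\tilde y|y)$ is assessed by the $\alpha$-divergence
of \cite{Csiszar},
\begin{equation*}
D_\alpha\{\hat p,p\}=\int f_\alpha(\hat p/p)\,p\,d\tilde y,\qquad
f_\alpha(z)=\begin{cases}
\frac{4}{1-\alpha^2}\{1-z^{(1+\alpha)/2}\}&|\alpha|<1,\\
z\log z&\alpha=1,\\
-\log z&\alpha=-1.
\end{cases}
\end{equation*}
Its expectation under \eqref{observation} is the risk $\risk_\alpha(\hat p,\psi)$.
The Kullback--Leibler (KL) loss is $D_{-1}$. Put $\tau=(1-\alpha)/2$.
By \cite{CG}, the generalized Bayes predictive density for a prior $\pi$ is
\begin{equation}\label{Bayes}
\hat p_{\pi,\alpha}(\tilde y|y)\propto
\begin{cases}
\left\{\int p^\tau(\tilde y|\psi)\pi(d\psi|y)\right\}^{1/\tau}&\alpha<1,\\
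\exp\left\{\int\log p(\tilde y|\psi)\pi(d\psi|y)\right\}&\alpha=1.
\end{cases}
\end{equation}
The right invariant prior $\pi_I(\beta,\sigma^2)=\sigma^{-2}$ gives the best
invariant predictive density $\hat p_{U,\alpha}$. Under KL loss this is the
familiar Student density, which \cite{LB} proved to be minimax.

For known variance and KL loss, \cite{Komaki01} and \cite{GLX} improved on the
best invariant density in dimension at least three. \cite{GX} and \cite{KK}
extended these results to regression by rescaling superharmonic priors with a
matrix computed from $\tilde X$. \cite{KK} also considered priors free of
$\tilde X$, and obtained an improvement in the risk averaged over rotation
invariant distributions of the designs. An asymptotic theory, in which the prior
is again adapted to the target of prediction, is given by \cite{Komaki15}.
\cite{MMO} treated the harmonic prior under $D_\alpha$ with known variance.

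For unknown variance, \cite{Kato} proved that the harmonic prior gives an
improvement under KL loss for replicated observations of dimension at least
three; see also \cite{FMS}. In lower dimensions, \cite{Komaki07} found an
asymptotic improvement. \cite{BM} found an exact one for samples of size two,
and conjectured inadmissibility for larger samples. \cite{MS} found an
improvement under $D_1$ in every dimension, with a prior that depends on
$\tilde X$.

A prior that changes with $\tilde X$ is hard to interpret, since predictions at
different covariate values then come from different posteriors. This suggests
the first problem below. The other two are Problems 2-2 and 1 of \cite{MS}, who
asked how far the Stein effect is independent of the loss.
\begin{description}
\item[Problem A] Can a prior be chosen, before $m$ and $\tilde X$ are known,
that improves on $\pi_I$ whatever they turn out to be?
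\item[Problem B] For $k=1,2$ and $-1\leq\alpha<1$, is $\hat p_{U,\alpha}$
inadmissible, and which Bayesian predictive densities dominate it?
\item[Problem C] Suppose that
\begin{equation}\label{AS1}
m\geq k\geq3,\qquad n=mN,\qquad X=1_N\otimes\tilde X \tag{AS1}
\end{equation}
for a positive integer $N$. Does the harmonic prior improve on $\pi_I$ when
$-1<\alpha<1$?
\end{description}
One would expect a negative answer to Problem A. Shrinkage of means reduces a sum
of risks at the expense of individual coordinates, and a future design can single
out one coordinate and give it arbitrarily large leverage. Indeed the answer is
negative when $\sigma^2$ is known. Our main result is that it is positive when
$\sigma^2$ is unknown, for every $k\geq 1$ and every $\alpha<1$. This also solves
Problem B. The answer to Problem C is negative.

The paper is arranged as follows. Section~\ref{sec:canonical} gives a canonical
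form. Section~\ref{sec:density} introduces the priors and represents their
predictive densities and risks. Section~\ref{sec:improved} contains the main
theorem and shows that its hypotheses cannot be dropped.
Section~\ref{sec:harmonic} treats Problem C, and Section~\ref{sec:cr} concludes.
Longer proofs are in the Appendix.

\section{A canonical form}
\label{sec:canonical}
Let $\nu=n-k$, $\eta=\sigma^{-2}$, $\theta=(X'X)^{1/2}\beta$ and
$B=\tilde X(X'X)^{-1/2}$. The statistics $V=(X'X)^{-1/2}X'y$ and
$S=\|y\|^2-\|V\|^2$ are sufficient, and
\begin{equation}\label{canonical}
V\sim N_k(\theta,\sigma^2I_k),\qquad S\sim\sigma^2\chi^2_\nu,\qquad
\tilde y\sim N_m(B\theta,\sigma^2I_m)
\end{equation}
are independent. Note that $\|\theta\|=\|X\beta\|$. We do not rotate $V$ further,
because the coordinates must not depend on $\tilde X$.

For $-1\leq\alpha<1$, put $q=1/\tau$, $d=\nu+\tau m$ and
\begin{equation}\label{Gamma}
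\Gamma=\sqrt\tau\,B'(I_m+\tau BB')^{-1/2},\qquad
\Sigma=I_k-\Gamma\Gamma'=(I_k+\tau B'B)^{-1}.
\end{equation}
The operator norm satisfies $\|\Gamma\|\leq1$, however large $B$ is. Define
\begin{equation}\label{wztu}
\begin{split}
w&=\sqrt\tau\,(I_m+\tau BB')^{-1/2}(\tilde y-Bv),\\
z&=v+\Gamma w,\qquad t=s+\|w\|^2,\qquad u=w/\sqrt t .
\end{split}
\end{equation}
Completing the square in $\theta$ gives
\begin{equation}\label{square}
s+\|v-\theta\|^2+\tau\|\tilde y-B\theta\|^2=t+(z-\theta)'\Sigma^{-1}(z-\theta).
\end{equation}
The map $(v,s,\tilde y)\mapsto(z,t,u)$ is one-to-one, with
$s=t(1-\|u\|^2)$ and $v=z-\sqrt t\,\Gamma u$.

\section{A class of generalized Bayes predictive densities}
\label{sec:density}
The priors of main interest are
\begin{equation}\label{prior}
\pi_{a,K}(\beta,\sigma^2)=\sigma^{-2}
\left(\sigma^2+\frac{\|X\beta\|^2}{K}\right)^{-a},\qquad a>0,\ K\geq1.
\end{equation}
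They are improper mixtures of $g$-priors, and involve none of $m$, $\tilde X$
and $\alpha$. Priors of this shape appear in the asymptotic work of
\cite{Komaki07}.

More generally, let $\pi=F(\theta,\sigma)\pi_I$. With independent
$\xi\sim N_k(0,I_k)$ and $\lambda^2\sim\chi^2_d/d$, define
\begin{equation}\label{rho}
\rho(z,t)=E\left[F(z+\sigma_t\Sigma^{1/2}\xi,\ \sigma_t)\right],\qquad
\sigma_t^2=\frac{t}{d\lambda^2}.
\end{equation}
Let $Q$ be a distribution under which $Z,T,U,U_*$ are independent,
\begin{equation}\label{Q}
Z\sim N_k(\theta,\sigma^2\Sigma),\qquad T\sim\sigma^2\chi^2_d,
\end{equation}
and $U$ and $U_*$ have density proportional to
\begin{equation}\label{Udensity}
(1-\|u\|^2)^{\nu q/2-1}\quad\text{on the unit ball of }\mathbb R^m.
\end{equation}
Set $S=T(1-\|U\|^2)$, $V=Z-\sqrt T\,\Gamma U$, and
\begin{equation}\label{ell}
T_*=\frac{S}{1-\|U_*\|^2},\qquad Z_*=V+\sqrt{T_*}\,\Gamma U_*,\qquad
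\ell=\frac{\rho^q(Z,T)}{E[\rho^q(Z_*,T_*)\,|\,V,S]}.
\end{equation}
For each prior used below, $\rho$ is positive and bounded on $\{t\geq s\}$ for
every $s>0$. Hence $\ell$ is well defined. We regard it also as a function of
$(v,s,\tilde y)$ through \eqref{wztu}.

\begin{thm}\label{thm:form}
Let $-1\leq\alpha<1$.
\begin{enumerate}
\item If $\tilde y$ has density $\hat p_{U,\alpha}(\cdot|v,s)$, then $u$ has
density \eqref{Udensity}. Moreover $\hat p_{\pi,\alpha}=\ell\,\hat p_{U,\alpha}$.
\item The total mass $A\in(0,1]$ of
$p(v,s|\psi)\,p^\tau(\tilde y|\psi)\,\hat p^{1-\tau}_{U,\alpha}(\tilde y|v,s)$
does not depend on $\psi$, and
\begin{equation}\label{riskdiff}
\risk_\alpha(\hat p_{U,\alpha},\psi)-\risk_\alpha(\hat p_{\pi,\alpha},\psi)
=\frac A\tau\,E_Q\left[\frac{\ell^{1-\tau}-1}{1-\tau}\right]
\geq\frac A\tau\,E_Q[\log\ell].
\end{equation}
When $\alpha=-1$, we have $A=1$ and the risk difference equals $E_Q[\log\ell]$.
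\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:form}.
\end{proof}
Theorem~\ref{thm:form} is an unknown variance counterpart of a representation of
\cite{MMO}. For KL loss and replicated observations it reduces to one of
\cite{BM}.

For $\alpha=1$, \cite{MS} showed that $\hat p_{\pi,1}$ is the
$N_m(B\hat\theta,\hat\sigma^2I_m)$ density, where
$\hat\theta=E[\eta\theta|y]/E[\eta|y]$ and $\hat\sigma^2=1/E[\eta|y]$. They also
showed that its loss is
\begin{equation}\label{D1}
\tfrac12\left\{\eta\|B(\hat\theta-\theta)\|^2+mL_S(\eta\hat\sigma^2)\right\},
\qquad L_S(r)=r-\log r-1.
\end{equation}
The prior $\pi_I$ gives $\hat\theta=V$ and $\hat\sigma^2=S/\nu$, with constant risk
$r_1=\frac12\{\operatorname{tr}B'B+mE[L_S(\chi^2_\nu/\nu)]\}$.
In Appendix~\ref{app:form} we check that
\begin{equation}\label{Abound}
A\geq e^{-\tau r_1},\qquad
\risk_\alpha(\hat p_{U,\alpha},\psi)\leq\frac{r_1}{1-\tau}\qquad(|\alpha|<1).
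\end{equation}

\section{Improved predictive densities for all future designs}
\label{sec:improved}
\subsection{Case i: $\alpha\in[-1,1)$}
The following is our main result.

\begin{thm}\label{thm:main}
Fix $n>k\geq1$ and $\alpha_0\in[-1,1)$. There is $K_0=K_0(n,k,\alpha_0)$ with the
following property. For every $K\geq K_0$ there are $a_0,c_0>0$, depending only
on $(n,k,\alpha_0,K)$, such that the prior $\pi=\pi_{a,K}$ with $0<a\leq a_0$
satisfies
\begin{equation}\label{main}
\risk_\alpha(\hat p_{U,\alpha},\psi)-\risk_\alpha(\hat p_{\pi,\alpha},\psi)
\geq\frac{c_0\,a\,A}{1+\|X\beta\|^2/\sigma^2}>0
\end{equation}
for all $\psi$, all $m\geq1$, all $m\times k$ matrices $\tilde X$ and all
$\alpha\in[-1,\alpha_0]$.
\end{thm}

Under KL loss $A=1$, so the lower bound in \eqref{main} is itself free of $m$ and
$\tilde X$. The theorem follows at once from \eqref{riskdiff} and the next
proposition. Note that \eqref{rho}--\eqref{ell} make sense for any matrix
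$\Gamma$ with $\|\Gamma\|\leq1$, even if $\Sigma=I_k-\Gamma\Gamma'$ is singular.

\begin{proposition}\label{prop:key}
Fix $k,\nu\geq1$ and $\tau_0\in(0,1]$, and let
$F=(\sigma^2+\|\theta\|^2/K)^{-a}$. For every sufficiently large $K$ there are
$a_0,c_0>0$ such that
\begin{equation*}
E_Q[\log\ell]\geq\frac{c_0\,a}{1+\|\theta\|^2/\sigma^2}
\end{equation*}
for all $a\in(0,a_0]$, $\tau\in[\tau_0,1]$, $m\geq1$, $\theta$ and $\sigma$, and
all $k\times m$ matrices $\Gamma$ with $\|\Gamma\|\leq1$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:key}.
\end{proof}

The mechanism is as follows. Passing from $(Z,T)$ to $(Z_*,T_*)$ rescales the
variance by a factor whose logarithm is symmetric about zero. Since $-\log F$ is
convex in $\log\sigma$, this produces a gain of first order in $a$. The gain does
not degenerate, because even one future observation carries information on
$\sigma$. The mean is also displaced, which may produce a loss. But
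$\|\Gamma\|\leq1$, so the loss is only $O(1/K)$ times the gain, whatever the
leverage. That the observed mean can improve estimation of the variance was
discovered by \cite{Stein}, and \cite{MS} traded such a gain against a loss in
the mean under $D_1$. The new point is that, for $\alpha<1$, one gain can pay
for all designs.

Singular $\Sigma$ corresponds to a future observation without noise. This gives
a result on inference for the coefficients themselves.

\begin{corollary}\label{cor:posterior}
Let $\pi=\pi_{a,K}$ be as in Theorem~\ref{thm:main}. For a matrix $P$ of full row
rank with $k$ columns, let $\pi(P\beta|y)$ and $\pi_I(P\beta|y)$ be the marginal
posterior densities of $P\beta$, evaluated at its true value. Then, for all such
$P$ and all $\psi$,
\begin{equation*}
E_\psi\left[\log\frac{\pi(P\beta|y)}{\pi_I(P\beta|y)}\right]
\geq\frac{c_0\,a}{1+\|X\beta\|^2/\sigma^2}.
\end{equation*}
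\end{corollary}
\begin{proof}
The ratio is unchanged by nonsingular linear transformations of $P\beta$. So we
may assume that $P\beta=\Gamma'\theta$ with $\Gamma'\Gamma=I_m$. Take $\tau=1$ and
$w=\Gamma'(\theta-v)$, and define $z,t,u$ by the second line of \eqref{wztu}.
Their sampling distribution is $Q$. Under $\pi_I$, the posterior density of $u$
given $(v,s)$ is \eqref{Udensity}, and the posterior mean of $F$ given $(v,s,w)$
is $\rho(z,t)$. By Bayes' formula the ratio equals $\ell$, and
Proposition~\ref{prop:key} applies.
\end{proof}
Thus one posterior improves on the Student posterior for each individual
coefficient and each contrast, as well as for the whole vector $\beta$.

\begin{remark}
As \eqref{main} holds for each $\tilde X$, the improvement persists when $m$ and
$\tilde X$ are drawn from any distribution, independently of $y$. Also
$\|\theta\|^2$ may be replaced, in the prior and in \eqref{main}, by
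$\|\Pi(\theta-\theta_0)\|^2$, where $\theta_0$ is fixed and $\Pi$ is a nonzero
orthogonal projection. To see this, apply Proposition~\ref{prop:key} on the range
of $\Pi$, with $\Pi\Gamma$ in place of $\Gamma$. For example, when $k\geq2$ an
intercept can be given a flat prior.
\end{remark}

\subsection{Case ii: known variance, or $\alpha=1$}
Both an unknown variance and the restriction $\alpha_0<1$ are needed in
Theorem~\ref{thm:main}. This is already so when $m=1$.

\begin{thm}\label{thm:sharp}
Let $m=1$.
\begin{enumerate}
\item If $\sigma^2$ is known, then for every $\alpha\in[-1,1]$ and every
$\tilde X$ the best invariant predictive density is admissible.
\item Let $\sigma^2$ be unknown. Let $\pi$ be any prior such that, for every
$(v,s)$ with $s>0$, the marginal density is finite and $\eta\|\theta\|^2$ and
$|\log\eta|$ have finite posterior means. Suppose that
\begin{equation}\label{noworse}
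\risk_\alpha(\hat p_{\pi,\alpha},\psi)\leq\risk_\alpha(\hat p_{U,\alpha},\psi)
\quad\text{for all $\psi$ and all $\tilde X$},
\end{equation}
either for $\alpha=1$ or for each term of a sequence $\alpha_j\uparrow1$. Then
$\pi$ is proportional to $\pi_I$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}
Part 1 is a standard application of the method of \cite{Blyth}; for KL loss see
\cite{BGX}. Part 2 shows that the dependence on $\tilde X$ of the priors in
\cite{MS} cannot be removed. Hence Problem A has a positive answer for a given
$\alpha\in[-1,1]$ if and only if the variance is unknown and $\alpha<1$.

\section{The harmonic prior}
\label{sec:harmonic}
We turn to Problem C. Consider
\begin{equation}\label{harmonic}
\pi_{H,j}(\beta,\sigma^2)=\|X\beta\|^{2-k}(\sigma^2)^{-1-j},\qquad j=0,1.
\end{equation}
The prior of \cite{Kato} has $j=0$, while the formula displayed in the arXiv
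version of \cite{MS} has $j=1$. We treat both.

\begin{thm}\label{thm:harmonic}
Fix $\alpha\in(-1,1)$, $\nu\geq1$ and $j\in\{0,1\}$. Let $n=m=k+\nu$ and
$\tilde X=X$, so that \eqref{AS1} holds with $N=1$, and let $\pi=\pi_{H,j}$. For
all sufficiently large $k$,
\begin{equation*}
\risk_\alpha(\hat p_{\pi,\alpha},\psi)>\risk_\alpha(\hat p_{U,\alpha},\psi)
\quad\text{when }\|X\beta\|/\sigma=k^2.
\end{equation*}
In fact $E_Q[\ell^{1-\tau}]\to0$ at these parameter values as $k\to\infty$.
\end{thm}
\begin{proof}
See Appendix \ref{app:harmonic}.
\end{proof}
The power $q=1/\tau>1$ in \eqref{ell} inflates the polynomial tail of the Student
density by a factor exponential in $k$, and this tail then dominates the
normalizing constant. The unknown variance is essential. With known variance and
$\alpha=0$, the results of \cite{MMO} show that the harmonic prior does give an
improvement for this design, for every $k\geq3$.

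\section{Concluding remarks}
\label{sec:cr}
With unknown variance, the best invariant predictive density is inadmissible in
every normal linear model for each $\alpha\in[-1,1)$. The improving prior can be
fixed before the future design is known. At $\alpha=1$ inadmissibility persists,
but no prior works for all designs. This, together with
Theorem~\ref{thm:harmonic}, marks a limit to the principle of \cite{Brown79} that
decision-theoretic properties depend little on the loss.

Some questions remain. We have not optimized $K_0$ and $a_0$, and the improvement
that our proof guarantees is small. It would be useful to find the largest
improvement attainable without knowledge of $\tilde X$, and to know whether such
a prior can also be admissible. Theorem~\ref{thm:harmonic} answers Problem C as
posed, but does not decide it under the additional assumption $N\geq2$.

\appendix
\section{Proofs}

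\subsection{Proof of Theorem \ref{thm:form} and of \eqref{Abound}}
\label{app:form}
By \eqref{square}, $p(v,s|\psi)p^\tau(\tilde y|\psi)$ is a constant multiple of
\begin{equation}\label{tilt}
\eta^{(k+d)/2}s^{\nu/2-1}
\exp\left[-\frac\eta2\left\{t+(z-\theta)'\Sigma^{-1}(z-\theta)\right\}\right].
\end{equation}
Its integral against $F\eta^{-1}d\theta\,d\eta$ is proportional to
$s^{\nu/2-1}t^{-d/2}\rho(z,t)$. Take $F=1$ and note that $dq=\nu q+m$. Then
\eqref{Bayes} shows that, under $\hat p_{U,\alpha}$, the density of $w$ is a
constant multiple of
\begin{equation}\label{student}
s^{\nu q/2}(s+\|w\|^2)^{-(\nu q+m)/2}.
\end{equation}
This is equivalent to \eqref{Udensity}. For general $F$ the density
\eqref{student} is multiplied by $\rho^q$ and renormalized, which proves part 1.

Multiply \eqref{tilt} by the $(1-\tau)$th power of \eqref{student}, and use
$dv\,ds\,dw=t^{m/2}dz\,dt\,du$. The result is a constant multiple of
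\begin{equation*}
\eta^{k/2}e^{-\eta(z-\theta)'\Sigma^{-1}(z-\theta)/2}\cdot
\eta^{d/2}t^{d/2-1}e^{-\eta t/2}\cdot(1-\|u\|^2)^{\nu q/2-1}.
\end{equation*}
Thus the measure in part 2 has mass $A$ free of $\psi$, and after normalization
it is the law of $(Z,T,U)$ under $Q$. H\"older's inequality gives $A\leq1$. For
$0<\tau<1$ and any predictive density $\hat p$, it follows that
\begin{equation}\label{anyrisk}
\risk_\alpha(\hat p,\psi)
=\frac{1-A\,E_Q[(\hat p/\hat p_{U,\alpha})^{1-\tau}]}{\tau(1-\tau)}.
\end{equation}
This gives \eqref{riskdiff}, since $r^{1-\tau}-1\geq(1-\tau)\log r$. When
$\tau=1$, $Q$ is the sampling distribution and the assertion is immediate.

The ratio $\hat p_{U,1}/\hat p_{U,\alpha}$ is a function of $u$ alone, with mean
one under $Q$. By two applications of Jensen's inequality,
\begin{equation*}
A\geq A\,E_Q[(\hat p_{U,1}/\hat p_{U,\alpha})^{1-\tau}]
=E_\psi\int(p/\hat p_{U,1})^\tau\,\hat p_{U,1}\,d\tilde y\geq e^{-\tau r_1}.
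\end{equation*}
Together with \eqref{anyrisk}, this gives \eqref{Abound}.

\subsection{Proof of Proposition \ref{prop:key}}
\label{app:key}
Since $F$ is homogeneous, we may take $\sigma=1$. In this subsection $c$ and $C$
are positive constants, possibly different at each occurrence, that depend only
on $(k,\nu,\tau_0)$. Constants $c_K$ and $C_K$ may also depend on $K$. None of
them depends on $m$, $\tau$, $\Gamma$ or $\theta$. We write $\asymp$ for
two-sided bounds with constants $c$ and $C$.

Take $\lambda$ and $\xi$ in \eqref{rho} independent of $(Z,T,U,U_*)$. Put
$\epsilon=K^{-1/2}\leq1$, $\gamma=aq$, $g(x)=\log(1+\|x\|^2)$, and
\begin{gather*}
x=\frac{\epsilon Z}{\sqrt{T/d}},\qquad
R=\sqrt{\frac{T}{T_*}}=\left(\frac{1-\|U_*\|^2}{1-\|U\|^2}\right)^{1/2},\\
\zeta=\Sigma^{1/2}\xi,\qquad e=\lambda\sqrt d\,\Gamma(U_*-RU).
\end{gather*}
Then $x$ is independent of $(\lambda,R,e,\zeta)$, and $R$ has the same law as
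$1/R$. Given $(\lambda,R)$, the vectors $e$ and $\zeta$ are independent and
symmetric. Define
\begin{equation}\label{Delta}
\begin{split}
\Delta&=-2\log\lambda+g(\lambda x+\epsilon\zeta)-g(x),\\
\Delta_*&=-2\log(R\lambda)+g\bigl(R\lambda x+\epsilon(e+\zeta)\bigr)-g(x).
\end{split}
\end{equation}
With $H=(T/d+\epsilon^2\|Z\|^2)^a$, substitution in \eqref{rho} shows that
\begin{equation*}
H\rho(Z,T)=E[\exp(-a\Delta)|Z,T],\qquad
H\rho(Z_*,T_*)=E[\exp(-a\Delta_*)|Z,T,U,U_*].
\end{equation*}
The conditioning in \eqref{ell} may equally be on $(Z,T,U)$. Apply Jensen's
inequality to the numerator and to the denominator of $\ell$, using $q\geq1$, and
then use $\log r\leq r-1$. This gives
\begin{equation}\label{reduction}
E_Q[\log\ell]\geq\gamma E[G(x)]
-E\bigl[\exp(-\gamma\Delta_*)-1+\gamma\Delta_*\bigr],
\end{equation}
where $G(x)=E[\Delta_*-\Delta\,|\,x]$. We shall bound the two terms by the same
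function of $x$. The first two lemmas are preparatory, and they also show that
the expectations in \eqref{reduction} are finite for small $\gamma$.

\begin{lemma}\label{lem:tails}
\begin{enumerate}
\item $P(R>r)\asymp r^{-\nu q}$ for $r\geq1$.
\item Each positive moment of $\lambda$ is uniformly bounded, and
$P(1\leq\lambda^2\leq2)\geq c$.
\item Each of $J_1=\max(1,1/R)$ and $J_2=\max(1,1/\lambda)$ satisfies
\begin{equation}\label{tail}
P(J>sr)\leq Cs^{-1/2}P(J>r),\qquad s,r\geq1.
\end{equation}
\item There is a random variable $L\geq1$, independent of $(x,\lambda,R)$, each of
whose moments is uniformly bounded, such that
\begin{equation*}
\|e\|\leq\lambda(1+R)L,\qquad\|e+\zeta\|\leq M:=(1+\lambda)(1+R)L.
\end{equation*}
\item $P(\|e\|\geq c\|\Gamma\|)\geq c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=\nu q/2\in[1/2,\nu/(2\tau_0)]$. Then $R^2=b_*/b$, where $b/m$ and $b_*/m$
are independent beta variables with parameters $(p,m/2)$. The beta function
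satisfies $Be(p,m/2)\asymp m^{-p}$ and $Be(2p,m/2)\asymp m^{-2p}$. Hence the
density of $b$ at $s$ is $\asymp s^{p-1}$ on $(0,1/2]$. Also $P(b\leq s)\leq Cs^p$
for all $s>0$, and $E[b^p]\leq C$. Conditioning on $b_*$ gives the upper bound in
part 1, and restricting to $b_*\geq1/4$ gives the lower bound.

Part 2 follows from $d\geq1$, continuity in $d$ and the central limit theorem.

For $J_1$, \eqref{tail} follows from part 1. The density of $\log\lambda$ has
logarithmic derivative $d(1-\lambda^2)$, which is at least $1/2$ when
$\lambda^2\leq1/2$. So \eqref{tail} holds for $J_2$ with $C=1$ when
$r\geq\sqrt2$, and therefore with $C=2^{1/4}$ for all $r\geq1$.

For part 4, take
\begin{equation*}
L=1+\|\xi\|+\sqrt d\,\frac{\|\Gamma U\|}{\|U\|}
+\sqrt d\,\frac{\|\Gamma U_*\|}{\|U_*\|}.
\end{equation*}
The directions of $U$ and $U_*$ are uniform and independent of their norms. Since
$\Gamma$ has rank at most $k$ and norm at most one, the integer moments of
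$m\|\Gamma U\|^2/\|U\|^2$ are at most those of $\chi^2_k$. Finally
$d\leq(\nu+1)m$.

For part 5, changing the sign of $U$ shows that
$\|e\|\geq\lambda\sqrt d\,\|\Gamma U_*\|$ with probability at least $1/2$, given
$(\lambda,U_*)$. Also $\|\Gamma U_*\|\geq\|\Gamma\|\,|U_{*1}|$, where $U_{*1}$ is
the coordinate along a leading right singular vector of $\Gamma$. Now $U_{*1}^2$
is beta with parameters $(1/2,(dq-1)/2)$, so $dqU_{*1}^2$ has mean one and second
moment at most three. The Paley--Zygmund inequality and part 2 finish the proof.
\end{proof}

\begin{lemma}\label{lem:g}
For $h,b\in\mathbb R^k$, let $\delta(h,b)=\frac12\{g(h+b)+g(h-b)\}-g(h)$. Then,
for $r>0$,
\begin{gather}
g(rh)+g(h/r)-2g(h)=\log\left\{1+\frac{(r-1/r)^2\|h\|^2}{(1+\|h\|^2)^2}\right\},
\label{g1}\\
g(h)+\delta(h,b)\geq\tfrac12\log(1+2\|h\|^2+2\|b\|^2),\label{g2}\\
\delta(h,b)\geq-\|h\|^2\|b\|^2,\label{g3}\\
-\frac{2\|b\|^2(1+\log_+\|b\|^2)}{1+\|h\|^2}\leq\delta(h,b)
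\leq\frac{\|b\|^2}{1+\|h\|^2}.\label{g4}
\end{gather}
\end{lemma}
\begin{proof}
The identity \eqref{g1} is direct. Put $s=\|h\|^2$ and $t=\|b\|^2$. The product
$(1+\|h+b\|^2)(1+\|h-b\|^2)$ is at most $(1+s+t)^2$, which gives the upper bound
in \eqref{g4}. It is at least
\begin{equation*}
(1+s+t)^2-4st=1+2s+2t+(s-t)^2=(1+s-t)^2+4t.
\end{equation*}
This gives \eqref{g2}, and shows that $\delta\geq0$ when $s\leq1$. The Hessian of
$g$ has norm at most two, so $|\delta|\leq t$ always, and \eqref{g3} follows. If
$t\leq(1+s)/2$, then $\delta\geq\log\{1-t/(1+s)\}\geq-2t/(1+s)$. Otherwise
\eqref{g2} gives $\delta\geq-\frac12\log(1+s)\geq-\frac12\log(2t)$. In either case
the lower bound in \eqref{g4} holds.
\end{proof}

Define, for $r>0$,
\begin{equation*}
\phi(r)=\min(1,r^2),\qquad\omega(r)=\phi(r)E[\phi(R/r)],\qquad
\Omega(r)=E[\omega(\lambda r)],
\end{equation*}
and let $\omega(0)=\Omega(0)=0$. As $P(R\geq1)=1/2$, we have
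\begin{equation}\label{omega1}
\omega(r)\geq\tfrac12\min(r^2,r^{-2}),\qquad
s^{-2}\omega(r)\leq\omega(sr)\leq s^2\omega(r)\quad(s\geq1).
\end{equation}
Split according to $\lambda\leq1$ or $\lambda>1$, and use part 2 of
Lemma~\ref{lem:tails}. This gives
\begin{equation}\label{omega2}
\omega(r)\leq C\Omega(r),\qquad
E[(1+\lambda)^3\omega(\lambda r)]\leq C\Omega(r).
\end{equation}

\begin{lemma}\label{lem:drift}
There is $K_0$ such that $G(x)\geq c\,\Omega(\|x\|)$ for all $x$ when
$K\geq K_0$. If also $\|\Gamma\|^2\geq1/2$ and $\|x\|\leq1$, then
$G(x)\geq c_K$.
\end{lemma}
\begin{proof}
Condition on $x$ and $\lambda$, and put $h=\lambda x$ and $r=\|h\|$. Since
$E[\log R]=0$, the conditional mean of $\Delta_*-\Delta$ is
\begin{equation*}
G_\lambda=E\bigl[g\bigl(Rh+\epsilon(e+\zeta)\bigr)-g(h+\epsilon\zeta)\bigr].
\end{equation*}
We claim that, for $\epsilon$ smaller than a constant,
\begin{equation}\label{claim}
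G_\lambda\geq\{c-C\epsilon^2(1+\lambda)^3\}\,\omega(r).
\end{equation}
In view of \eqref{omega2}, averaging over $\lambda$ and taking $K_0$ large then
proves the first assertion.

\smallskip
\noindent{\bfseries Case I: $r>1$.} By symmetry,
\begin{equation*}
G_\lambda=E[g(Rh)-g(h)]+E[\delta(Rh,\epsilon(e+\zeta))]
-E[\delta(h,\epsilon\zeta)].
\end{equation*}
Since $R$ and $1/R$ have the same law, \eqref{g1} shows that the first term is at
least $cE[\phi(R/r);R\geq2]$. This is at least $c\,\omega(r)$, because $\phi$ is
nondecreasing and $P(R\geq2)\geq c$. By \eqref{g4} and \eqref{omega1},
$E[\delta(h,\epsilon\zeta)]\leq k\epsilon^2/r^2\leq C\epsilon^2\omega(r)$. Also by
\eqref{g4}, the middle term is at least
\begin{equation*}
-C\epsilon^2E\left[\frac{M^2(1+\log M)}{1+R^2r^2}\right].
\end{equation*}
On $\{R\geq1\}$, the fraction is at most $C(1+\lambda)^3L^3(1+\log R)/r^2$. On
$\{R<1\}$, it is at most $C(1+\lambda)^3L^3\phi(1/(Rr))$. By
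Lemma~\ref{lem:tails}, each of these contributes at most
$C(1+\lambda)^3\omega(r)$ to the expectation. This proves \eqref{claim}.

\smallskip
\noindent{\bfseries Case II: $r\leq1$.} We first remove $\zeta$. The function
$b\mapsto E[g(b+\epsilon\zeta)]-g(b)$ is even. Both it and its Hessian are bounded
by $C\epsilon^2$, since $\zeta$ is centered and the second and fourth derivatives
of $g$ are bounded. Therefore
\begin{equation*}
\bigl|E[g(b+\epsilon\zeta)]-E[g(\epsilon\zeta)]-g(b)\bigr|
\leq C\epsilon^2\min(1,\|b\|^2)\leq C\epsilon^2g(b).
\end{equation*}
It follows that, for every $h$,
\begin{equation}\label{smooth}
G_\lambda\geq(1-C\epsilon^2)E[g(Rh+\epsilon e)]-(1+C\epsilon^2)g(h).
\end{equation}
Take $\epsilon$ so small that $C\epsilon^2\leq1/2$ here. Let
$I(s)=E[g(Rh+\epsilon e)|R=s]\geq0$. For $s\leq4$, \eqref{g3} gives
\begin{equation*}
I(s)\geq g(sh)-C\epsilon^2\lambda^2r^2.
\end{equation*}
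For $s>4$, \eqref{g2} and the inequality $1+32r^2\geq(1+r^2)^5$ on $[0,1]$ give
$I(s)\geq\frac52g(h)$. Combining these with \eqref{g1}, we obtain for all $s>1$
\begin{equation*}
I(s)+I(1/s)-2g(h)\geq c\,r^2\,1_{\{s\geq2\}}-C\epsilon^2\lambda^2r^2.
\end{equation*}
Hence $E[g(Rh+\epsilon e)]\geq g(h)+(c-C\epsilon^2\lambda^2)r^2$. Since
$g(h)\leq r^2$ and $\omega(r)\asymp r^2$, \eqref{smooth} yields \eqref{claim}.

\smallskip
For the last assertion, average \eqref{smooth} over $\lambda$, and use \eqref{g2}
and $E[\lambda^2]=1$. This gives
\begin{equation*}
G(x)\geq\tfrac14E[\log(1+2\epsilon^2\|e\|^2)]-2\|x\|^2.
\end{equation*}
If $\|\Gamma\|^2\geq1/2$, the right side is at least $c_K-2\|x\|^2$ by part 5 of
Lemma~\ref{lem:tails}. For $\|x\|\leq1$ the first assertion also gives
$G(x)\geq c\|x\|^2$. The larger of these two bounds is at least a positive
constant $c_K$.
\end{proof}

\begin{lemma}\label{lem:remainder}
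For $0<\gamma\leq1/16$,
\begin{equation*}
E[\exp(-\gamma\Delta_*)-1+\gamma\Delta_*\,|\,x]
\leq C\gamma^2\left\{\Omega(\|x\|)+1_{\{\|x\|\leq1\}}\right\}.
\end{equation*}
\end{lemma}
\begin{proof}
Put $r=\max(1,\|x\|)$, $\mu=1/(R\lambda)$ and $\phi_1(s)=\min(s^2,s^{1/4})$. Let
$M_1=\mu M=(1+1/\lambda)(1+1/R)L$, so that $M_1\geq\max(1,\mu)$. By \eqref{Delta},
\begin{equation*}
\exp(\Delta_*)=\frac{\mu^2+\|x+b\|^2}{1+\|x\|^2},\qquad
b=\epsilon\mu(e+\zeta),\qquad\|b\|\leq M_1.
\end{equation*}
If $M_1\leq r/2$, then $|\Delta_*|\leq CM_1/r$. If $M_1>r/2$, then
\begin{equation*}
\exp(\Delta_*)\leq10M_1^2/r^2,\qquad\exp(-\Delta_*)\leq2r^2/\mu^2\leq8M^2.
\end{equation*}
In both cases
\begin{equation*}
\exp(-\gamma\Delta_*)-1+\gamma\Delta_*
\leq\gamma^2\Delta_*^2\max\{1,\exp(-\gamma\Delta_*)\}
\leq C\gamma^2M^{1/4}\phi_1(M_1/r).
\end{equation*}
Now $M_1\leq4LJ_1J_2$, and $\phi_1(st)\leq s^2\phi_1(t)$ for $s\geq1$. By
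Lemma~\ref{lem:tails}, both $E[(1+R)^{1/4}|J_1]$ and $E[(1+\lambda)^{1/4}|J_2]$
are bounded. So, by independence, the expectation to be estimated is at most
$C\gamma^2E[\phi_1(J_1J_2/r)]$. By \eqref{tail} we have $E[J_i^{1/4}]\leq C$,
which settles the case $\|x\|\leq1$.

Let $r=\|x\|>1$. Integration of \eqref{tail} gives
$E[(J_i/s)^{1/4};J_i>s]\leq CP(J_i>s)$ for $s\geq1$. Consequently
\begin{equation*}
E[\phi_1(J_is)]\leq
\begin{cases}CE[\phi(J_is)]&s\leq1,\\ C\phi_1(s)&s>1.\end{cases}
\end{equation*}
Apply this first to $J_1$ given $J_2$, and then to $J_2$. We get
\begin{equation*}
E[\phi_1(J_1J_2/r)]\leq CE[\phi(J_1J_2/r)]+CE[\phi_1(J_2/r)]
\leq CE[\phi(J_1J_2/r)].
\end{equation*}
For $s\geq1$ we have $E[\phi(J_1/s)]\leq2\omega(s)$. Splitting into
$\lambda\geq1$, $1/r\leq\lambda<1$ and $\lambda<1/r$ therefore gives
\begin{equation*}
E[\phi(J_1J_2/r)]\leq2\omega(r)+2\Omega(r)+P(\lambda<1/r).
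\end{equation*}
By \eqref{omega2}, it remains to bound the last term by $C\Omega(r)$. Choose a
constant $s_0>1$ such that $Cs_0^{-1/2}\leq1/2$ in \eqref{tail}. For $r\geq s_0$,
\eqref{tail} and \eqref{omega1} give
\begin{equation*}
P(\lambda<1/r)\leq P(1\leq\lambda r<s_0)\leq2s_0^2\,\Omega(r).
\end{equation*}
For $1<r<s_0$ we have $\Omega(r)\geq c$, and the bound is trivial.
\end{proof}

We can now finish the proof. Fix $K\geq K_0$. Lemma~\ref{lem:drift},
\eqref{omega1} and \eqref{omega2} show that $G\geq0$. They also show that
$G(x)\geq c_K/(1+\|x\|^2)$ whenever $\|\Gamma\|^2\geq1/2$ or
$\|x\|\geq\epsilon/15$.

The event $\{1\leq T/d\leq2\}$ has probability at least $c$, and is independent of
$Z$. Also $P(\|Z-\theta\|\leq2\sqrt k)\geq3/4$. If $\|\Gamma\|^2<1/2$, then the
first coordinate of $Z$ has variance at least $1/2$, so that
$P(\|Z\|<1/10)\leq1/4$. It follows that, for every $\Gamma$,
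\begin{equation}\label{EG}
E[G(x)]\geq\frac{c_K}{1+\|\theta\|^2}.
\end{equation}
On the other hand, $\|x\|\leq1$ implies
$\|\theta\|\leq\|Z-\theta\|+\sqrt{KT/d}$. By Markov's inequality and \eqref{EG},
\begin{equation*}
P(\|x\|\leq1)\leq\frac{C_K}{1+\|\theta\|^2}\leq C_KE[G(x)].
\end{equation*}
Combining this with \eqref{reduction} and Lemmas~\ref{lem:drift} and
\ref{lem:remainder}, we obtain
\begin{equation*}
E_Q[\log\ell]\geq\gamma(1-C_K\gamma)E[G(x)],\qquad0<\gamma\leq1/16.
\end{equation*}
Since $a\leq\gamma\leq a/\tau_0$, the proposition follows from \eqref{EG} with
$a_0=\tau_0\min\{1/16,1/(2C_K)\}$.

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}
The loss is unchanged if $f_\alpha(z)$ is replaced by the nonnegative function
$\tilde f_\alpha(z)=f_\alpha(z)-f_\alpha'(1)(z-1)$. We use this form whenever we
apply Fatou's lemma.

\smallskip
\noindent{\bfseries Part 1.} Take $\sigma=1$, and rotate so that
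$B=(b,0,\dots,0)$. Fix $\theta_2=\dots=\theta_k=0$. Then $(V_2,\dots,V_k,S)$ has
a known distribution, and we allow the rule to depend on it. Give $\theta_1$ the
$N(0,j)$ prior, and put $\kappa=j/(1+j)$. By \eqref{Bayes}, the Bayes rule
$\hat p_\kappa$ is the $N(b\kappa v_1,1+\tau b^2\kappa)$ density. The best
invariant rule is $\hat p_1$.

A normal integral shows that the posterior expected loss of any $\hat p$ is
\begin{equation*}
r(\kappa)+W_\kappa D_\alpha\{\hat p,\hat p_\kappa\},\qquad
W_\kappa=(1+\tau b^2\kappa)^{-(1-\tau)/2},\qquad
r(\kappa)=\frac{1-W_\kappa}{\tau(1-\tau)}.
\end{equation*}
Here $r(\kappa)$ is understood as a limit when $\tau=0$ or $1$. The constant risk
of $\hat p_1$ is $r(1)$, and $r(1)-r(\kappa)=O(1/j)$.

Suppose that $\hat p$ has risk at most $r(1)$ everywhere. Then the marginal
expectation of $D_\alpha\{\hat p,\hat p_\kappa\}$ is $O(1/j)$. The marginal
density of $V_1$, multiplied by $\sqrt j$, tends to a positive constant. So
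Fatou's lemma gives $D_\alpha\{\hat p,\hat p_1\}=0$ almost everywhere.

\smallskip
\noindent{\bfseries Part 2.} First suppose that \eqref{noworse} holds along
$\alpha_j\uparrow1$. As $\tau\downarrow0$, the first expression in \eqref{Bayes}
decreases to the second, and it is integrable in $\tilde y$ at $\tau=1$. Hence
$\hat p_{\pi,\alpha}\to\hat p_{\pi,1}$ pointwise. Also
$\tilde f_\alpha\to\tilde f_1$ locally uniformly on $(0,\infty)$. Fatou's lemma
and \eqref{Abound} now give \eqref{noworse} for $\alpha=1$. So it suffices to
treat that case.

Let $B$ be $b$ times the $i$th unit row vector, and let $b\to\infty$ in
\eqref{D1} and \eqref{noworse}. This gives
$E[\eta(\hat\theta_i-\theta_i)^2]\leq1$ for all $\psi$. The proof of part 1 with
$\alpha=1$, applied to the $N(\hat\theta_i,1)$ density, shows that
$\hat\theta_i=V_i$ almost everywhere. Put
\begin{equation*}
m_\pi(v,s)=\int\eta^{n/2}\exp\{-\eta(s+\|v-\theta\|^2)/2\}\,\pi(d\psi).
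\end{equation*}
This is a Laplace transform in the variables $(v,s+\|v\|^2)$. It is therefore
smooth, and it determines $\pi$. We have
\begin{equation*}
\hat\theta-v=\frac{\nabla_vm_\pi}{-2\,\partial m_\pi/\partial s},\qquad
\hat\sigma^2=\frac{m_\pi}{-2\,\partial m_\pi/\partial s}.
\end{equation*}
So $m_\pi$ and $\hat\sigma^2$ depend on $s$ alone. By \eqref{noworse},
$E[L_S(\eta\hat\sigma^2)]\leq E[L_S(\eta S/\nu)]$ for all $\eta$.

This forces $\hat\sigma^2=S/\nu$, again by Blyth's method. To see this, let $f_0$
be the density of $\log(\chi^2_\nu/\nu)$, and let $f_1(t)=e^tf_0(t)$, which is
also a probability density. Give $\log\sigma^2$ the prior density
$e^{-\varepsilon|\cdot|}$, and put $M_i=f_i*e^{-\varepsilon|\cdot|}$. Regard
$\nu\hat\sigma^2/s$ as a function $h$ of $t=\log(s/\nu)$. Subtracting the minimum
Bayes risk from both sides of the integrated risk inequality gives
\begin{equation*}
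\int M_0L_S(hM_1/M_0)\,dt\leq\int M_0L_S(M_1/M_0)\,dt.
\end{equation*}
As $\varepsilon\downarrow0$, we have
$M_i(t)=e^{-\varepsilon|t|}\{1+O(\varepsilon)\}$ uniformly in $t$. Hence the right
side is $O(\varepsilon)$, and Fatou's lemma gives $h=1$.

Thus $m_\pi\propto s^{-\nu/2}\propto m_{\pi_I}$, and so $\pi\propto\pi_I$.

\subsection{Proof of Theorem \ref{thm:harmonic}}
\label{app:harmonic}
Take $\sigma=1$ and $\|\theta\|=k^2$. In this subsection constants depend only on
$(\alpha,\nu)$, and $k$ is sufficiently large. We have $B'B=I_k$,
$\Gamma=\kappa B'$ and $\Sigma=(1-\kappa^2)I_k$, where $\kappa^2=\tau/(1+\tau)$.
Note that $q>1$.

The function $\|z\|^{2-k}$ is proportional to the integral over $s>0$ of the
$N_k(0,sI_k)$ density. It follows that
\begin{equation*}
E\|z+\sqrt s\,\xi\|^{2-k}=\|z\|^{2-k}P(\chi^2_{k-2}\leq\|z\|^2/s).
\end{equation*}
For $F=\|\theta\|^{2-k}\sigma^{-2j}$, \eqref{rho} therefore becomes
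\begin{equation}\label{rhoH}
\rho(z,t)=\|z\|^{2-k}\left(\frac dt\right)^j
P\left(\frac{\chi^2_{k-2}}{\chi^2_{d+2j}}\leq\frac{\|z\|^2}{(1-\kappa^2)t}\right),
\end{equation}
with independent chi-squared variables. Their ratio tends to $q$ in probability.
So the probability in \eqref{rhoH} is at least $1/2$ whenever $\|z\|^2/t\geq2q$.

Consider the event
\begin{equation*}
\mathcal E=\{s+\|v-\theta\|^2+\|\tilde y-B\theta\|^2\leq k^2\}.
\end{equation*}
By H\"older's inequality and the moment generating function of $\chi^2_{2n}$,
\begin{equation*}
A\,E_Q[\ell^{1-\tau};\mathcal E^c]
=\int_{\mathcal E^c}p(v,s|\psi)\,p^\tau(\tilde y|\psi)\,\hat p_{\pi,\alpha}^{1-\tau}
\leq P_\psi(\mathcal E^c)^\tau\leq(2^ne^{-k^2/4})^\tau.
\end{equation*}
By \eqref{Abound}, $A\geq e^{-Ck}$. Hence $E_Q[\ell^{1-\tau};\mathcal E^c]\to0$.

On $\mathcal E$, \eqref{square} gives $s\leq k^2$, $\|v-\theta\|\leq k$ and
$\|z-\theta\|\leq k$. In particular $(\|v\|/\|z\|)^{k-2}\leq C$. We next bound the
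denominator of $\ell$ from below on $\mathcal E$. Fix $b\in(0,1/2)$ so small that
$\kappa^2(1-b)^2/(2b^2)\geq2q$. Let $w_*=\sqrt{T_*}\,U_*$, which has density
\eqref{student} given $(v,s)$. Let $\mathcal F$ be the event that
\begin{equation*}
(1-1/k)\,b\leq\frac{\kappa\|w_*\|}{\|v\|}\leq b
\qquad\text{and}\qquad-(Bv)'w_*\geq b\,\|v\|\,\|w_*\|.
\end{equation*}
On $\mathcal F$, the quantities $Z_*=v+\kappa B'w_*$ and $T_*=s+\|w_*\|^2$ satisfy
\begin{equation*}
(1-b)^2\leq\frac{\|Z_*\|^2}{\|v\|^2}\leq1-b^2+k^{-2},\qquad
T_*\leq\frac{2b^2\|v\|^2}{\kappa^2}.
\end{equation*}
Thus $\|Z_*\|^2/T_*\geq2q$, and \eqref{rhoH} gives
\begin{equation}\label{rholower}
\rho(Z_*,T_*)\geq k^{-C}\|v\|^{2-k}(1-b^2)^{-k/2}.
\end{equation}

The norm and the direction of $w_*$ are independent. The cosine of the angle
between $w_*$ and $-Bv$ has density at least $c(1-r^2)^{(m-3)/2}$ at $r$.
Integrating over $[b,b+1/k]$ shows that the angular condition in $\mathcal F$ has
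probability at least $ck^{-1}(1-b^2)^{k/2}$. The density of $\|w_*\|^2/s$ is
\begin{equation*}
\frac{r^{m/2-1}(1+r)^{-(m+\nu q)/2}}{Be(m/2,\nu q/2)}.
\end{equation*}
On the range defining $\mathcal F$ we have $r\geq ck^2$, so this density is at
least $cr^{-\nu q/2-1}$. Hence the radial condition has probability at least
$ck^{-1}(s/\|v\|^2)^{\nu q/2}$. Together with \eqref{rholower}, these bounds give
\begin{equation*}
E[\rho^q(Z_*,T_*)|v,s]\geq
k^{-C}s^{\nu q/2}\|v\|^{(2-k)q}(1-b^2)^{-(q-1)k/2}.
\end{equation*}

By \eqref{rhoH}, the numerator of $\ell$ is at most $\|z\|^{(2-k)q}(d/t)^{jq}$.
Since $q(1-\tau)=q-1$, we conclude that
\begin{equation*}
E_Q[\ell^{1-\tau};\mathcal E]\leq k^C(1-b^2)^{(q-1)(1-\tau)k/2}\,
E_Q\bigl[T^{-j(q-1)}S^{-\nu(q-1)/2}\bigr].
\end{equation*}
As $S=T(1-\|U\|^2)$, the last expectation equals
\begin{equation*}
E\bigl[(\chi^2_d)^{-(j+\nu/2)(q-1)}\bigr]\,
\frac{Be(\nu/2,m/2)}{Be(\nu q/2,m/2)},
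\end{equation*}
which is at most $k^C$ for large $k$. Hence $E_Q[\ell^{1-\tau};\mathcal E]\to0$ as
well. The theorem now follows from \eqref{riskdiff}.

\end{document}
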